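\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}

\title{\LARGE\bf Can the layers of a convolutional Neural Network\\ share their states?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a convolutional Neural Network (CNN), written as a Lur'e system in Roesser form, needs as many states as its layers need separately. We show that states can be shared and that the possible gain depends on the dimension of the signals. For images, sharing saves at most a factor $O(\log r)$, where $r$ is the kernel size, whatever the depth and the numbers of channels. For three-dimensional signals, it can save a factor of order $\sqrt r$. The bound for images follows from an approximate 2-D version of Kronecker's theorem: the minimal Roesser order of any causal rational 2-D transfer matrix of degree $d$ is determined, up to a factor $O(\log d)$, by the ranks of $O(\log d)$ Hankel matrices. This factor is sharp. In particular, the minimal order of a convolutional layer can be approximated within a logarithmic factor in polynomial time.
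\end{abstract}

\section{Introduction}

State space models make Neural Networks accessible to the methods of robust control. For CNNs acting on images, such a model was introduced by Gramlich, Pauli, Scherer, Allg\"ower and Ebenbauer \cite{gramlich}. They realize each convolutional layer as a Roesser system \cite{roesser}, stack these systems block-diagonally, and close the loop with the activation functions. Dissipativity theory for the resulting 2-D Lur'e system then bounds the Lipschitz constant of the network by a linear matrix inequality (LMI). The approach has since been extended to further architectures \cite{glipsdp} and to the design of Lipschitz-bounded networks \cite{lipkernel}.

The size of these LMIs grows with the number of states. For this reason, \cite{gramlich} recommends finding a small realization of each layer before stacking. For 1-D signals nothing better is possible. There, the minimal order is the rank of a Hankel matrix \cite{hokalman}, and ranks add up over block-diagonal matrices.

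For 2-D systems, no such formula is known, and minimal realization is an old and difficult problem \cite{kung,eising}. Many procedures reduce the order of a given model, see \cite{zhao} and the references therein. Exact Hankel formulas exist when the two shifts are treated as non-commuting variables \cite{nisan,bgm}, but they measure one chosen non-commutative lift of the transfer function. The work closest to ours is \cite{pauli}, which extends \cite{varoufakis} and realizes a layer with $m$ input channels, $p$ output channels and kernel size $r$ using $(p+m)r$ states. This realization is minimal if $p=m$ and the leading kernel coefficient is invertible. In general, after linearly dependent channels have been removed, it is easily seen to be within a factor $O(r)$ of the minimum. We are not aware of any general estimate of the minimal order whose loss is smaller than a power of $r$.

It seems not to have been asked whether the stacking itself wastes states, i.e., whether one state can serve several layers. Direct sum questions of this type sometimes have unexpected answers, as in the case of tensor rank \cite{shitov}. In Section~\ref{sec:2}, we give two layers which need seven states each but only thirteen together, and we introduce the Hankel ranks of a 2-D system. Section~\ref{sec:3} develops our main tool, which removes channels from a system while preserving causality. In Section~\ref{sec:4}, we use it to show that the Hankel ranks determine the minimal order up to a logarithmic factor (Theorem~\ref{thm:kronecker}). Since ranks are additive, layer-wise realization is optimal up to the same factor (Theorem~\ref{thm:sharing}). Section~\ref{sec:5} shows that the logarithm in Theorem~\ref{thm:kronecker} is necessary and that layers on 3-D signals can share all but a vanishing fraction of their states (Theorem~\ref{thm:3d}).

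Our construction passes through a sequence of length scales and keeps fewer channels on each of them. This pattern is borrowed from recursive skeletonization in numerical analysis \cite{martinsson} and from merging algorithms for rectilinear Steiner arborescences \cite{rao}. The difficulty here is that every step has to be exact, shift-invariant and causal.

\section{Layer-wise realizations and Hankel ranks}
\label{sec:2}

We write $z_1,z_2$ for the two delay operators, which are denoted by $z_1^{-1},z_2^{-1}$ in \cite{gramlich}. Let $P_a$ be the space of real polynomials in $z_1,z_2$ of total degree at most $a$, let $N_a=\dim P_a=(a+1)(a+2)/2$, and let $Q_a\subset P_a$ be the space of homogeneous polynomials of degree $a$. Vectors in $P_a^m$ and in similar spaces are rows. The product of two vector spaces is the real span of all products of their elements. The ring $\calR$ consists of the real rational functions whose denominator does not vanish at the origin, and matrices over $\calR$ are called \emph{causal}. The \emph{degree} $\deg G$ of a rational matrix is the least $d$ such that $G=M/q$ with a scalar $q\in P_d$ and a matrix $M$ over $P_d$.

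\begin{definition}[Order]
A Roesser system with state $x=(x_1,x_2)\in\bbR^{n_1}\times\bbR^{n_2}$ is a recursion
\[
\begin{pmatrix}x_1(i_1+1,i_2)\\ x_2(i_1,i_2+1)\end{pmatrix}=Ax(i_1,i_2)+Bu(i_1,i_2),\qquad y(i_1,i_2)=Cx(i_1,i_2)+Du(i_1,i_2)
\]
with real matrices. It realizes $G=D+C(I-ZA)^{-1}ZB$, where $Z=\operatorname{diag}(z_1I_{n_1},z_2I_{n_2})$. The order $n(G)$ of a causal matrix $G$ is the least value of $n_1+n_2$ among its realizations.
\end{definition}

We use the usual interconnection rules without further mention. The order is invariant under transposition and under the addition of constant matrices, and it is subadditive for products and for direct sums. Closing a feedback loop around a block that vanishes at $z=0$ requires no new states.

\begin{lemma}[Elementary realization]
\label{lem:cascade}
A causal $p\times m$ matrix $G$ of degree at most $d$ satisfies $n(G)\le(2p+m)d$. If $G$ is polynomial, then $n(G)\le(p+m)d$.
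\end{lemma}

\begin{proof}
The polynomial case is the construction of \cite{pauli}. Namely, $G$ is the product of the block row $(I,z_1I,\dots,z_1^dI)$, a constant matrix, and the block column $(I,z_2I,\dots,z_2^dI)^\top$. The outer factors are delay lines with $pd$ and $md$ states. In the rational case, write $G=M/q$ with $q(0)=1$, realize the polynomial matrix $(M,\ (1-q)I)$, and close the loop $y=Mu+(1-q)y$.
\end{proof}

A convolutional layer of kernel size $r$ has the transfer matrix $\sum_{j_1,j_2=0}^rK(j_1,j_2)z_1^{j_1}z_2^{j_2}$, whose degree is at most $2r$. Biases require no states and are ignored. Consider a CNN with layers $G_1,\dots,G_l$. The linear part of its Lur'e system maps the inputs of all layers to their outputs, so its transfer matrix is the block-diagonal matrix $G_1\oplus\dots\oplus G_l$. Any realization of this matrix, interconnected with the activation functions, represents the network.

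\begin{problem}
\label{prob:1}
How much smaller than $n(G_1)+\dots+n(G_l)$ can $n(G_1\oplus\dots\oplus G_l)$ be?
\end{problem}

The following description of a realization is convenient for lower bounds. Let $U=\bbR^m$, let $Y$ be the real span of the rows of $G$, and let $X$ be the real span of the rows of the input-to-state transfer matrix $(I-ZA)^{-1}ZB$. The system equations imply
\begin{equation}
\dim X\le n_1+n_2,\qquad X\subset Q_1(X+U),\qquad Y\subset X+U. \label{eq:state}
\end{equation}
Iterating the first inclusion gives
\begin{equation}
P_a(X+U)=Q_aX+P_a^m\qquad\text{for all }a\in\bbN. \label{eq:iterate}
\end{equation}

\begin{example}[Two layers that share a state]
\label{ex:13}
Let $G=(z_1,\ z_2,\ z_1^3,\ z_1^2z_2,\ z_1z_2^2)^\top$. The five outputs, together with $z_1^2u$ and $z_1z_2u$, are the states of a realization, so $n(G)\le7$. Suppose that six states suffice. All elements of $X$ and $Y$ vanish at the origin, so \eqref{eq:state} gives $X=Y+\bbR x$ for some $x$. Let $x'$ be the quadratic part of the Taylor series of $x$. Comparing cubic parts in $Y\subset Q_1(X+U)$ yields $z_1Q_2\subset Q_1x'$. This is impossible, since the left side has dimension three. Hence $n(G)=7$.

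For $G\oplus G$ with inputs $u$ and $v$, take the four states $z_1u,z_2u,z_1v,z_2v$, the three states
\[
\xi_1=z_1(z_1u),\qquad \xi_2=z_1(z_2u+z_1v),\qquad \xi_3=z_1(z_2v),
\]
and the six states $z_i\xi_j$. The cubic outputs are $z_1\xi_1$, $z_2\xi_1$, $z_2\xi_2-z_1\xi_3$ for $u$, and $z_1\xi_2-z_2\xi_1$, $z_1\xi_3$, $z_2\xi_3$ for $v$. Thus $n(G\oplus G)\le13$. This applies to the CNN whose first layer is $G$ and whose second layer applies $G$ to one hidden channel. The state $\xi_2$ carries a sum of two unrelated signals, like the middle edge of the butterfly network in network coding \cite{ahlswede}.
\end{example}

To limit savings of this kind, we need an additive substitute for the order.

\begin{problem}
\label{prob:2}
Estimate $n(G)$ from above and from below by ranks of matrices formed from the impulse response of $G$.
\end{problem}

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black,title=Hankel ranks]
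Let $G=\sum_{j\in\bbN^2}K(j)z^j$ be a causal $p\times m$ matrix. Put $K(j)=0$ for $j\notin\bbN^2$ and $|j|=j_1+j_2$. For $a\in\bbN$, define
\[
h_G(a)=\operatorname{rank}\big(K(j-i)\big)_{i,j\in\bbN^2,\ |i|\le a<|j|}.
\]
Equivalently, $h_G(a)$ is the rank of the map $P_a^p\to\calR^m/P_a^m$, $f\mapsto fG$. The normalized rank on the scale $2^j$ and its sum over the scales are
\[
\eta_j(G)=\frac{h_G(2^j-1)+h_{G^\top}(2^j-1)}{2^j},\qquad \kappa(G)=\sum_{j\ge0,\ 2^j\le\deg G}\eta_j(G).
\]
\end{tcolorbox}

The rank $h_G(a)$ counts how many numbers the outputs in a triangle with $a+1$ pixels per side need to know about the inputs outside of that triangle. Thus $\eta_j$ measures information per unit of boundary length.

\begin{lemma}[Properties of the Hankel ranks]
\label{lem:hankel}
For causal matrices $G,G'$ and $a\in\bbN$, the following hold.
\begin{enumerate}
\item[(a)] $h_{G\oplus G'}(a)=h_G(a)+h_{G'}(a)$.
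\item[(b)] $h_G(a)\le h_G(a+1)$.
\item[(c)] $h_G(a)\ge N_a$ if $a<\deg G$.
\item[(d)] $h_G(a)\le(a+1)\,n(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) is immediate. Statement (b) holds because multiplication by $z_1$ embeds $\calR^m/P_a^m$ into $\calR^m/P_{a+1}^m$. For (c), write $G=M/q$ with the least common denominator $q$. For a real row $x$ outside finitely many proper subspaces, $xM$ has the same degree as $M$ and is not divisible by any irreducible factor of $q$. Then $\deg(xG)=\deg G>a$, so $fxG\notin P_a^m$ for every non-zero $f\in P_a$. Finally, \eqref{eq:state} and \eqref{eq:iterate} give $P_aY\subset Q_aX+P_a^m$, which proves (d).
\end{proof}

\section{Causal channel reduction for 2-D systems}
\label{sec:3}

Our aim is a converse of Lemma~\ref{lem:hankel}(d). If $h_G(a)$ is small, then the outputs of $G$ satisfy many difference equations of degree $a$, and all of them should be computable from the inputs and a few selected outputs. The first lemma shows that this can be done with one scalar denominator. It rests on a perturbation argument of Flanders \cite{flanders}.

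\begin{lemma}[Common denominator]
\label{lem:generic}
Let $Y$ and $\calN$ be finite-dimensional real spaces of rational rows of equal length, and let $t\ge1$ and $e\ge0$. For $y\in Y^t$, consider
\[
T_y:P_e^t\to(P_eY+\calN)/\calN,\qquad f\mapsto f_1y_1+\dots+f_ty_t .
\]
If $y$ maximizes the rank of $T_y$ and $f\in\ker T_y$, then $f_iY\subset P_ey_1+\dots+P_ey_t+\calN$ for every $i$.
\end{lemma}

\begin{proof}
Suppose that the class of $f_iv$ is not in the image of $T_y$ for some $v\in Y$. Choose $g_1,\dots,g_\rho$ such that the $T_yg_k$ form a basis of this image, and obtain $y'$ from $y$ by replacing $y_i$ with $y_i+\varepsilon v$. For small $\varepsilon\neq0$, the vectors $T_{y'}g_1,\dots,T_{y'}g_\rho$ and $\varepsilon^{-1}T_{y'}f=f_iv$ are linearly independent. This contradicts the maximality of the rank.
\end{proof}

The denominators $f_i$ may all vanish at the origin, and then division by them is not causal. For instance, if $g$ has high degree, the outputs $y_1=z_1g$ and $y_2=z_2g$ have essentially one short relation, $z_1y_2=z_2y_1$. The signal to be kept is then $g$, which is not an output. In general, we find such hidden signals by passing to a double dual. This step is related to the extraction of common factors from 2-D polynomial matrices \cite{morf}, but we need degree bounds that do not depend on the sizes of the matrices.

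These bounds come from four standard facts about coherent sheaves on the projective plane over $\bbR$. We use coordinates $(z_0:z_1:z_2)$ and identify the space $H^0(\calO(n))$ of forms of degree $n$ with $P_n$ by setting $z_0=1$.

\begin{enumerate}
\item[(F1)] We have $H^1(\calO(n))=0$ for all $n$ and $H^2(\calO(n))=0$ for $n\ge-2$. The cohomology of a sheaf vanishes above the dimension of its support \cite[Ch.~III]{hartshorne}.
\item[(F2)] If $\calM$ is a coherent subsheaf of a locally free sheaf $\calF$, then its double dual $\calB$ is locally free, $\calM\subset\calB\subset\calF$, and $\calB/\calM$ has finite support \cite[Sec.~1]{reflexive}.
\item[(F3)] A sheaf $\calE$ is called \emph{regular} if $H^1(\calE(-1))=H^2(\calE(-2))=0$. A regular sheaf is generated by its global sections, and it satisfies $H^1(\calE(n))=0$ and $H^0(\calE(n))=P_nH^0(\calE)$ for $n\ge0$ \cite[Lecture~14]{mumford}.
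\item[(F4)] Coprime forms $q_1,q_2$ of degree $e\ge1$ define a finite scheme. If $\calI$ is its ideal sheaf and $\calF$ is locally free, then the Koszul sequence $0\to\calF(n-2e)\to\calF(n-e)^2\to\calI\calF(n)\to0$ is exact. Hence, if $H^1(\calF(n-2e))=0$, then
\[
H^0(\calI\calF(n))=q_1H^0(\calF(n-e))+q_2H^0(\calF(n-e)).
\]
\end{enumerate}

A regular sheaf may have far more sections than its rank. The next lemma shows that, in moderately high degree, a number of generators proportional to the rank is enough.

\begin{lemma}[Few generators]
\label{lem:few}
Let $c\ge1$, and let $\calE\subset\calO(c)^s$ be regular and locally free of rank $s\geq1$. Then there are $w_1,\dots,w_{5s}\in H^0(\calE)$ with
\[
H^0(\calE(2c))=P_{2c}w_1+\dots+P_{2c}w_{5s}.
\]
\end{lemma}

\begin{proof}
We use the maps of Lemma~\ref{lem:generic} with $Y=H^0(\calE)\subset P_c^s$, $\calN=0$ and $t=4s$. Since $\dim P_cY\le sN_{2c}<4sN_c$, there is a least $e\in\{0,\dots,c\}$ such that $T_w$ has a non-trivial kernel on $P_e^{4s}$ for every $w\in Y^{4s}$. Choose $w$ such that $T_w$ has maximal rank on $P_e^{4s}$ and is injective on $P_{e-1}^{4s}$, where $P_{-1}=0$. This is possible because both conditions define non-empty Zariski open sets. Let $f\ne0$ be in the kernel. By Lemma~\ref{lem:generic}, every $q$ in the real span of the entries of $f$ satisfies
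\begin{equation}
qY\subset P_ew_1+\dots+P_ew_{4s}. \label{eq:qY}
\end{equation}
If $e=0$, then the $w_i$ span $Y$, and the claim follows from (F3).

Let $e\ge1$. The entries of $f$, read as forms of degree $e$, have no common factor, since cancelling it would give a kernel vector in $P_{e-1}^{4s}$. Their span therefore contains coprime forms $q_1,q_2$. Indeed, take any $q_1\ne0$, and choose $q_2$ outside the finitely many proper subspaces of multiples of the irreducible factors of $q_1$. Let $\Lambda$ be the finite scheme defined by $q_1,q_2$, with ideal sheaf $\calI$. From (F4), (F3) and \eqref{eq:qY}, we get
\begin{equation}
H^0(\calI\calE(2c))=q_1P_{2c-e}Y+q_2P_{2c-e}Y\subset P_{2c}w_1+\dots+P_{2c}w_{4s}. \label{eq:vanishing}
\end{equation}
As $\calE$ is globally generated, $s$ generic real sections $w_{4s+1},\dots,w_{5s}$ form a basis of its fiber at each of the finitely many complex points of $\Lambda$. They define an isomorphism $\calO_\Lambda^s\cong\calE|_\Lambda$. Moreover, (F1) and the Koszul sequence for $\calO$ give $H^1(\calI(2c))=0$, so $P_{2c}$ maps onto $H^0(\calO_\Lambda(2c))$. Thus every section of $\calE(2c)$ agrees on $\Lambda$ with an element of $P_{2c}w_{4s+1}+\dots+P_{2c}w_{5s}$. The difference is covered by \eqref{eq:vanishing}.
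\end{proof}

We are going to reduce channels repeatedly, and we cannot afford to lose a constant factor in the Hankel ranks at each repetition. For this reason, all intermediate systems are compared with the original one.

\begin{definition}[Closeness]
A causal matrix $F$ is $a$-close to $G$ if
\begin{equation}
qF=LGR+E \label{eq:close}
\end{equation}
for a non-zero scalar $q\in P_a$ and matrices $L,R,E$ over $P_a$. The value $q(0)=0$ is allowed.
\end{definition}

Note that $F^\top$ is then $a$-close to $G^\top$.

\begin{lemma}[Causal channel reduction]
\label{lem:step}
Let $G$ be causal, let $a\ge1$, and let the causal $p\times m$ matrix $F$ be $a$-close to $G$. Let $t$ be an integer with $tN_a>h_G(2a)$. Then there are causal matrices $\Theta$ and $F_1$ with
\[
F=\Theta\begin{pmatrix}F_1\\ I_m\end{pmatrix},\qquad n(\Theta)\le143\,(p+m)\,a,
\]
such that $F_1$ has at most $\min(t,p)$ rows and is $7a$-close to $G$.
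\end{lemma}

\begin{proof}
If $t\ge p$, take $F_1=F$ and $\Theta=(I,\ 0)$. Assume $t<p$, and put $s=t+m$ and $b=3a$.

\emph{Step 1: a non-causal reduction.} Let $Y$ be the real span of the rows of $F$, and let $\calN=q^{-1}P_b^m$ with $q$ from \eqref{eq:close}. The rows $f\in P_a^p$ for which $fLG$ is polynomial of degree at most $2a$ form a subspace of codimension at most $h_G(2a)$. By \eqref{eq:close}, they satisfy $fF\in\calN$. Hence
\[
\dim\,(P_aY+\calN)/\calN\le h_G(2a)<tN_a .
\]
Lemma~\ref{lem:generic} now provides $y_1,\dots,y_t\in Y$ and a non-zero $\varphi\in P_a$ with $\varphi Y\subset\sum_iP_ay_i+\calN$. The $y_i$ are the rows of $JF$ for a constant matrix $J$. With $g=\varphi q\in P_{2a}$, define
\[
\Psi(x)=\frac1g\,x\begin{pmatrix}JF\\ I_m\end{pmatrix}
\]
for rational rows $x$ of length $s$. Then the rows of $F$ are $\Psi(x_1),\dots,\Psi(x_p)$ for some $x_1,\dots,x_p\in P_b^s$. For the unit rows $e_i$, the vectors $\Psi(ge_1),\dots,\Psi(ge_s)$ are the rows of $JF$ followed by those of $I_m$.

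\emph{Step 2: the hidden signals.} Regard $x_1,\dots,x_p,ge_1,\dots,ge_s$ as sections of $\calO(b)^s$. Let $\calM$ be the subsheaf they generate and $\calB$ its double dual. Let $\Gamma$ be the curve defined by $g$, read as a form of degree $b$, with its scheme structure. The sections $ge_i$ generate a copy of $\calO^s$ in $\calM$. The sheaf $\calM/\calO^s\subset\calO_\Gamma(b)^s$ is generated by $p$ sections, so it is a quotient of $\calO_\Gamma^p$.

Let $n\ge b-2$. By (F1), $H^1(\calO_\Gamma(n))$ embeds into $H^2(\calO(n-b))=0$. The kernel of $\calO_\Gamma^p\to\calM/\calO^s$ is supported on a curve, so $H^1((\calM/\calO^s)(n))=0$ as well. Using (F1) again, we obtain $H^1(\calM(n))=H^2(\calM(n))=0$. By (F2), the same holds for $\calB(n)$. Consequently,
\[
\calE=\calB(b)\subset\calO(2b)^s
\]
is regular and locally free of rank $s$.

The local ring at the origin $o=(1:0:0)$ is $\calR$, with maximal ideal $\mathfrak m=(z_1,z_2)$. Setting $z_0=1$ identifies the stalks of all twists of $\calB$ at $o$ and gives inclusions
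\[
H^0(\calB)\subset H^0(\calE)\subset H^0(\calE(1))\subset\dots\subset\calB_o\subset\calR^s .
\]
We claim that $\Psi(\calB_o)\subset\calR^m$. The generators of $\calM_o$ have causal images by Step 1. For $x\in\calB_o$, (F2) gives $z_1^kx,z_2^kx\in\calM_o$ for large $k$. Thus $z_1^k\Psi(x)$ and $z_2^k\Psi(x)$ are both causal. By unique factorization in $\calR$, so is $\Psi(x)$.

\emph{Step 3: a causal recursion.} The fiber $\calB_o/\mathfrak m\calB_o$ has dimension $s=t+m$ and is spanned by $H^0(\calE)$. The classes of $ge_{t+1},\dots,ge_s$ are linearly independent in it, because $\Psi$ maps them to a basis of $\calR^m/\mathfrak m\calR^m$. Complete them to a basis by $v_1,\dots,v_t\in H^0(\calE)$. Further, let $w_1,\dots,w_{5s}$ be given by Lemma~\ref{lem:few} with $c=2b$. Let $F_1$ have the rows $\Psi(v_i)$ and let $\Omega$ have the rows $\Psi(w_i)$. Both matrices are causal by Step 2.

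Take any $x\in H^0(\calE)$. After subtracting a real combination of $v_1,\dots,v_t,ge_{t+1},\dots,ge_s$, it vanishes in the fiber at $o$. Read the remainder as a section of $\calE(4b+1)$. By (F4) for the forms $z_1,z_2$, it belongs to
\[
z_1H^0(\calE(4b))+z_2H^0(\calE(4b))=\sum_{i=1}^{5s}(z_1P_{4b}+z_2P_{4b})\,w_i .
\]
We do this for each $w_i$ and each $x_i$ and then apply $\Psi$. The result is
\[
\Omega=A(z)\Omega+B\begin{pmatrix}F_1\\ I_m\end{pmatrix},\qquad F=C(z)\Omega+D\begin{pmatrix}F_1\\ I_m\end{pmatrix},
\]
where $B,D$ are constant and $A,C$ are polynomial of degree at most $4b+1$ with $A(0)=0$. Hence the claimed factorization holds with $\Theta=D+C(I-A)^{-1}B$. This matrix arises by closing a loop around the block $A$ of the $(5s+p)\times5s$ matrix formed by $A$ and $C$. Lemma~\ref{lem:cascade} gives
\[
n(\Theta)\le(10s+p)(4b+1)\le11(p+m)\cdot13a .
\]

Finally, the $v_i$ have degree at most $2b=6a$. Therefore $gF_1=V'JF+V''$ with matrices $V',V''$ over $P_{6a}$, and
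\[
qgF_1=(V'JL)GR+(V'JE+qV'')
\]
shows that $F_1$ is $7a$-close to $G$.
\end{proof}

\section{The order of layers and of networks}
\label{sec:4}

We now apply Lemma~\ref{lem:step} on geometrically increasing scales, alternately to the outputs and to the inputs. On the scale $a=2^j$, about $\eta_j/a$ channels survive, and each of them costs $O(a)$ states. This solves Problem~\ref{prob:2}.

\begin{theorem}[Approximate Kronecker theorem for 2-D systems]
\label{thm:kronecker}
There is an absolute constant $C_0$ such that every causal rational matrix $G$ of degree $d\ge1$ satisfies
\[
\tfrac12\sup_{j\ge0}\eta_j(G)\le n(G)\le C_0\,\kappa(G).
\]
In particular, $\kappa(G)\le2(1+\log_2d)\,n(G)$, so that $\kappa(G)$ determines $n(G)$ up to a factor $O(1+\log d)$ which does not depend on the size of $G$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:hankel}(d) for $G$ and $G^\top$. The last statement follows because $\kappa(G)$ has at most $1+\log_2d$ terms.

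For the upper bound, write $h=h_G+h_{G^\top}$ and $a_i=8^i$, and let $k\ge0$ be the least index with $4a_k>d$. In $G-G(0)$, select rows that form a basis of the real row span and columns that form a basis of the real column span. The resulting submatrix $F^{(0)}$ has $h_G(0)$ rows and $h_{G^\top}(0)$ columns, and it is $1$-close to $G$. Moreover, $G-G(0)=TF^{(0)}T'$ with constant matrices $T,T'$, so $n(G)\le n(F^{(0)})$.

For $i=0,\dots,k-1$, we obtain $F^{(i+1)}$ from $F^{(i)}$ by Lemma~\ref{lem:step} with
\[
a=a_i,\qquad t=t_i=\lfloor h(2a_i)/N_{a_i}\rfloor+1 .
\]
For even $i$, the lemma is applied to $F^{(i)}$ and $G$. For odd $i$, it is applied to their transposes, and the result is transposed back. By induction, $F^{(i)}$ is $a_i$-close to $G$. Let $\nu_i$ be the number of rows plus the number of columns of $F^{(i)}$. Then $\nu_i\le\eta_0$ for $i\le1$ and $\nu_i\le t_{i-1}+t_{i-2}$ for $i\ge2$, and
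\[
n(F^{(i)})\le n(F^{(i+1)})+143\,\nu_ia_i\qquad\text{for }i<k .
\]
By \eqref{eq:close}, the last matrix has degree at most $d+2a_k\le6a_k$. Hence $n(F^{(k)})\le12\,\nu_ka_k$ by Lemma~\ref{lem:cascade}. Altogether,
\begin{equation}
n(G)\le143\sum_{i=0}^k\nu_ia_i\le143\Big(9\eta_0+72\sum_{i<k}t_ia_i\Big). \label{eq:sum}
\end{equation}
For $i<k$, we have $4a_i=2^{3i+2}\le d$, so $\eta_{3i+2}$ is a term of $\kappa(G)$. By Lemma~\ref{lem:hankel}(b) and (c), the number $h(4a_i-1)=4a_i\eta_{3i+2}$ is at least $h(2a_i)$ and at least $N_{a_i}$. Since $N_{a_i}\ge a_i^2/2$, it follows that
\[
t_i\le\frac{2h(4a_i-1)}{N_{a_i}}\le\frac{16\,\eta_{3i+2}}{a_i}.
\]
Inserting this into \eqref{eq:sum} proves the claim with $C_0=143\cdot72\cdot16$.
\end{proof}

For a convolutional layer, the Hankel matrices entering $\kappa$ have $O((p+m)r^2)$ rows and non-zero columns. For rational weights, the value of the minimal order can therefore be approximated within a factor $O(\log r)$ in polynomial time. We have not tried to optimize $C_0$, and the theorem should be read as an asymptotic statement. Since the Hankel ranks are additive, it also gives our answer to Problem~\ref{prob:1} for images.

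\begin{theorem}[Layer-wise realization is nearly optimal in 2-D]
\label{thm:sharing}
Let $G_1,\dots,G_l$ be convolutional layers of kernel size at most $r$, $r\ge1$, with arbitrary numbers of channels. Then
\[
n(G_1\oplus\dots\oplus G_l)\le\sum_{k=1}^ln(G_k)\le2C_0(2+\log_2r)\;n(G_1\oplus\dots\oplus G_l).
\]
\end{theorem}

\begin{proof}
The first inequality is the stacking of \cite{gramlich}. With $G=G_1\oplus\dots\oplus G_l$, Theorem~\ref{thm:kronecker} and Lemma~\ref{lem:hankel}(a) give
\[
\sum_kn(G_k)\le C_0\sum_{2^j\le2r}\ \sum_k\eta_j(G_k)=C_0\sum_{2^j\le2r}\eta_j(G)\le2C_0(2+\log_2r)\,n(G).\qedhere
\]
\end{proof}

\begin{remark}
The lower bound in Theorem~\ref{thm:kronecker} uses only \eqref{eq:state}. These relations also hold for Fornasini--Marchesini models $x=\sum_iz_i(A_ix+B_iu)$, $y=Cx+Du$ \cite{fm}. Such a model becomes a Roesser system with twice as many states when the two summands are stored separately, and every Roesser system is such a model. Both theorems therefore hold for Fornasini--Marchesini models as well, with other constants.
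\end{remark}

The realization behind Theorem~\ref{thm:kronecker} contains feedback loops, and we make no claim about their internal stability. For convolutional layers, the loops can be avoided at an additive cost.

\begin{corollary}[Realization without loops]
\label{cor:feedforward}
Let $G$ be a polynomial matrix of degree $d\ge1$ and of rank $\tau$ over $\bbR(z_1,z_2)$. Then $G$ is a product of polynomial matrices whose realizations from Lemma~\ref{lem:cascade} have $O(\kappa(G)+\tau d)$ states in total.
\end{corollary}

\begin{proof}
We repeat the proof of Lemma~\ref{lem:step} for a polynomial matrix $F$ that satisfies \eqref{eq:close} with $E=0$. A rational combination of the rows of $G$ is determined by $\tau$ suitably chosen entries. Hence $\dim P_aY\le h_G(2a)+\tau N_{2a}$. Since $N_{2a}<4N_a$, Step 1 works with $\calN=0$ if $t$ is increased by $4\tau$. The block $I_m$ is then omitted from $\Psi$, so that $s=t$. In Step 2, the generators of $\calM$ have polynomial images under $\Psi$. By (F2), the image of a section of $\calE$ can have poles at only finitely many points of the complex affine plane, so it is polynomial too. In place of Step 3, Lemma~\ref{lem:few} directly gives $F=C(z)\Omega$ with $\deg C\le12a$. The polynomial matrix $\Omega$ has $5t$ rows and is $7a$-close to $G$ with $E=0$. We continue with $\Omega$ if $5t<p$, in which case $C$ costs at most $24pa$ states, and with $F$ otherwise.

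Now we repeat the proof of Theorem~\ref{thm:kronecker}, selecting $F^{(0)}$ from $G$ instead of $G-G(0)$. Then $\nu_i\le\eta_0+2\tau$ for $i\le1$ and $\nu_i\le5(t_{i-1}+t_{i-2}+8\tau)$ for $i\ge2$. The additional terms in $\sum_i\nu_ia_i$ form a geometric sum of size $O(\tau d)$.
\end{proof}

In this series connection, the state matrix is strictly triangular after a permutation of the states. A diagonal scaling makes it a strict contraction, so the $\ell_2$-gain LMI of \cite{gramlich} is feasible for a sufficiently large gain. The term $\tau d$ can be dropped when the homogeneous part of $G$ of degree $d$ has rank $\tau$. In that case $h_G(a)\ge\tau N_a$ for $a<d$, which gives $\kappa(G)\ge\tau d/4$.

\section{Examples that limit the results}
\label{sec:5}

Our first example consists of two layers with nearly the same Hankel ranks whose orders differ by a logarithmic factor. Up to constants, one of them attains the lower bound of Theorem~\ref{thm:kronecker} and the other attains the upper bound.

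\begin{example}[The logarithm in Theorem~\ref{thm:kronecker} is necessary]
\label{ex:log}
Consider the layers
\[
G'=(z_1,\ z_1^2,\ \dots,\ z_1^d)^\top,\qquad G=(z_1^d,\ z_1^{d-1}z_2,\ \dots,\ z_2^d)^\top,
\]
which read out a row and an antidiagonal of pixels. Counting monomials gives $h_{G'}(a)=(a+1)d$ and $(a+1)d\le h_G(a)\le2(a+1)d$, while both transposes have Hankel rank at most $(a+1)d$. Thus $d\le\eta_j\le3d$ for both layers and all $j$. Clearly $n(G')=d$. We claim that
\begin{equation}
n(G)\ge\tfrac14\,d\log_2d. \label{eq:dlogd}
\end{equation}

The argument adds up an overlap on every dyadic scale, in the spirit of the information transfer method \cite{patrascu}. Take a minimal realization of $G$, and put $V_a=P_a(X+U)$ and $\chi(a)=\dim V_a/P_a$. Then $\chi(0)\le n(G)$. From \eqref{eq:iterate} and $Q_{2a+1}=z_1^{a+1}Q_a+z_2^{a+1}Q_a$, we get
\[
V_{2a+1}=z_1^{a+1}V_a+z_2^{a+1}V_a+P_{2a+1}.
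\]
Modulo $P_{2a+1}$, each of the first two summands has dimension at most $\chi(a)$. Since $V_a\supset P_aQ_d$, both of them contain every monomial that is divisible by $(z_1z_2)^{a+1}$ and has degree $d+a+1+i$ with $0\le i\le a$. For $a<d$, these monomials are independent modulo $P_{2a+1}$, and their number is $\sum_{i=0}^a(d-a+i)\ge(a+1)d/2$. Therefore
\[
\frac{\chi(2a+1)}{2a+2}\le\frac{\chi(a)}{a+1}-\frac d4\qquad\text{for }a<d .
\]
Summing over $a=2^j-1$ with $2^j\le d$ and using $\chi\ge0$ proves \eqref{eq:dlogd}.
\end{example}

Next, we turn to videos and volumes. A 3-D Roesser system has three state blocks and three delay operators, and the order is defined as before. Our proof used the dimension in Lemma~\ref{lem:cascade} and throughout Section~\ref{sec:3}. The following theorem shows that the conclusion itself fails in three dimensions. The construction is a shift-invariant form of block convolution, which is familiar from multirate signal processing \cite{vaidyanathan}.

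\begin{theorem}[Layers can share almost all states in 3-D]
\label{thm:3d}
For every $k\ge2$, there is a CNN on 3-D signals with $k^3$ layers $G_\omega$, two channels in every layer and kernel size $r=2k-2$ such that
\[
\sum_\omega n(G_\omega)\ge k^3\big(k^{3/2}-2\big),\qquad n\Big(\bigoplus_\omega G_\omega\Big)\le52\,k^4 .
\]
\end{theorem}

\begin{proof}
Let $g=\sum_jg_jz^j$, with $j\in\{0,\dots,k-1\}^3$, have real coefficients that are algebraically independent over $\mathbb Q$. For every triple $\omega$ of $k$-th roots of unity, put
\[
g_\omega(z)=(z_1z_2z_3)^{k-1}g(\omega_1z_1,\omega_2z_2,\omega_3z_3).
\]
The layer $G_\omega$ is obtained from $g_\omega$ by identifying $\mathbb C$ with $\bbR^2$, so that each coefficient becomes a real $2\times2$ matrix. A realization of $G_\omega$ with $n$ states has $(n+2)^2$ matrix entries, and the $k^3$ numbers $g_j$ are algebraic over the field that these entries generate. Hence $(n+2)^2\ge k^3$, which proves the first inequality.

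Let $S$ be the cyclic shift $e_\beta\mapsto e_{(\beta+1)\bmod k}$ on $\bbR^k$, where unit vectors are now columns indexed from zero. Diagonalizing $S$ shows that $\bigoplus_\omega g_\omega$ is similar, by a constant complex matrix, to the real polynomial matrix
\[
\Phi=(z_1z_2z_3)^{k-1}\sum_jg_j\,(z_1S)^{j_1}\otimes(z_2S)^{j_2}\otimes(z_3S)^{j_3}.
\]
Passing to real and imaginary parts, $\bigoplus_\omega G_\omega$ is similar to $\Phi\oplus\Phi$ by a constant real matrix. It remains to show that $n(\Phi)\le26k^4$.

For $0\le\beta,i\le k-1$ and $0\le\alpha\le2k-2$, define matrices of the sizes $k\times k$, $(2k-1)\times k$ and $k\times(2k-1)$ by
\[
R(\zeta)e_\beta=\zeta^{k-1-\beta}e_\beta,\qquad J_ie_\beta=e_{\beta+i},\qquad L(\zeta)e_\alpha=\zeta^\alpha e_{\alpha\bmod k}.
\]
Then $L(\zeta)J_iR(\zeta)=\zeta^{k-1}(\zeta S)^i$, and consequently
\[
\Phi=\big(L(z_1)\otimes L(z_2)\otimes L(z_3)\big)\Big(\sum_jg_j\,J_{j_1}\otimes J_{j_2}\otimes J_{j_3}\Big)\big(R(z_1)\otimes R(z_2)\otimes R(z_3)\big).
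\]
The middle factor is constant. Each column of an outer factor is a monomial times a constant vector, so it is realized by a delay line whose length is the degree of that monomial. The left factor has $(2k-1)^3$ columns of average degree $3(k-1)$, and the right factor has $k^3$ columns of average degree $3(k-1)/2$. Hence $n(\Phi)\le24k^4+\frac32k^4\le26k^4$.
\end{proof}

The ratio of the two sides in Theorem~\ref{thm:3d} grows like $\sqrt r$, and the shared realization contains no loops. It follows that no quantity which is additive over direct sums can approximate the order of 3-D layers of kernel size $r$ within a factor $o(\sqrt r)$. This rules out every weighted sum of Hankel ranks.

\section{Conclusion}

The layers of a CNN can share states. For images, the gain is at most logarithmic in the kernel size, because the minimal order of a 2-D system is governed by its Hankel ranks on dyadic scales. This supports the layer-wise construction of 2-D Lur'e systems in \cite{gramlich}, provided that each layer is realized nearly minimally. For 3-D signals, the same construction can lose a power of the kernel size even if every layer is realized minimally.

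Two questions remain open. Example~\ref{ex:log} shows that the logarithm is necessary in Theorem~\ref{thm:kronecker}, but it does not show this for Theorem~\ref{thm:sharing}. There, we only know that the largest possible gain lies between $14/13$ and $O(\log r)$. Furthermore, our results count states and do not control how conservative the Lipschitz bound obtained from a given realization is. It would be interesting to know how much of the saving survives when that bound has to be preserved.

\end{document}
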